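# The Geodesic Sinkhorn Distance between Gaussian Measures at Large Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of the Sinkhorn divergence is a Riemannian metric on probability measures. The divergence between two Gaussians is explicit, but their geodesic distance is not, because short paths may leave the Gaussian family. We determine this distance at large scales. On an infinite-dimensional Hilbert space, it lies between $R$ and $R+27\epsilon^{1/4}R^{1/2}$, where $R$ is given by the $2$-Wasserstein formula with $\frac{\epsilon}{4}I$ added to both covariances. In finite dimensions, restricting to Gaussian paths overestimates the distance by a factor whose supremum is exactly $2^{1/4}$. In particular, the Gaussians are not geodesically convex, which answers a question of Brugnerotto, Lavenant and Zhang. The main tool is a joint convexity inequality, valid in infinite dimensions up to the additive constant $\pi\sqrt{\epsilon/2}$. It also yields an exact Hamilton–Jacobi formula for the normalized distance between high tensor powers of any two measures with finite fourth moments.

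## 1 Introduction

The $2$-Wasserstein distance is the geodesic distance of a Riemannian metric, and three facts make it tractable [16,18]. Its square is jointly convex, it has a dual formulation in terms of a Hamilton–Jacobi inequality, and it has a closed form on Gaussians.

Entropic regularization replaces the squared distance by the *Sinkhorn divergence* $S_\epsilon$ [3,5]. Mallasto, Gerolin and Minh [11] set out to describe the resulting geometry of Gaussian measures, and computed $S_\epsilon$ between Gaussians. The formula was found independently by Janati et al. [8], and extended to Hilbert spaces by Minh [12]. However, $\sqrt{S_\epsilon}$ is not a distance. Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini [9] therefore took the Hessian of $S_\epsilon$ as a metric tensor and defined the *geodesic Sinkhorn distance*. Its discretization is studied in [10], and its connections and geodesic equations in [14,15].

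None of the three facts is known to carry over, and the metric tensor is not jointly convex [9, Sec. 7.2]. Its restriction to Gaussians was derived from the closed form of $S_\epsilon$, in dimension one in [9] and in all dimensions by Brugnerotto, Lavenant and Zhang [2]. This restriction defines the *Bures–Sinkhorn distance* $d_{\rm BS}$, the length of a shortest path of Gaussians. Whether the Gaussians are geodesically convex, so that $d_{\rm BS}$ is the true distance, is left open in [2, Remark 1.4].

In the present work, we show that all three facts return at large scales, provided that the ambient space has enough dimensions. Let $d_E$ denote the geodesic Sinkhorn distance over a Euclidean or Hilbert space $E$. For measures $\mu_i$ with means $m_i$ and covariances $K_i$, put

$$
R_\epsilon(\mu_0,\mu_1)^2=|m_0-m_1|^2+\mathrm{Tr}\Big[G_0+G_1-2\big(G_0^{1/2}G_1G_0^{1/2}\big)^{1/2}\Big],\qquad G_i=K_i+\frac\epsilon4 I. \tag{1}
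$$

For any two Gaussians on an infinite-dimensional Hilbert space $H$, we prove

$$
R_\epsilon\le d_H\le R_\epsilon+27\,\epsilon^{1/4}R_\epsilon^{1/2}.
$$

Thus, at distances much larger than $\sqrt\epsilon$, entropic regularization amounts to ridge regularization of the covariances. Distances of the form (1) were studied, for other reasons, in [13].

The Gaussian family by itself suggests a different answer, as the Bures–Sinkhorn tensor involves $(K^2+\frac{\epsilon^2}{16}I)^{1/2}$ in place of $K+\frac\epsilon4I$. We deduce that the supremum of $d_{\rm BS}/d_{\mathbb R^n}$, over all $n$ and all pairs of Gaussians, equals $2^{1/4}$.

The paths that achieve this use unoccupied coordinates to attach labels to the components of a mixture. Labelled components move independently of each other, and labelling costs at most $\frac\pi2\sqrt{\epsilon/2}$, whatever the mixture. The construction is similar in spirit to the purification of a mixed quantum state [17]. It needs many extra coordinates, and we do not estimate their number. Nor do we claim that the order $R_\epsilon^{1/2}$ of the remainder is optimal.

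Section 2 recalls the Sinkhorn geometry and extends it to unbounded supports. Section 3 contains the lower bounds, and Section 4 the convexity inequality. Gaussians are treated in Section 5. In Section 6, we derive the Hamilton–Jacobi formula for tensor powers of general measures.

## 2 Background

Throughout, $H$ is an infinite-dimensional separable Hilbert space, and we identify $\mathbb R^1\subset\mathbb R^2\subset\dots\subset H$. The space $E$ is either $\mathbb R^n$ or $H$. We write $W_p$ for the $p$-Wasserstein distance and $\mathcal P_4(E)$ for the probability measures with finite fourth moment.

**Sinkhorn divergence.** For $\epsilon>0$, let

$$
\mathrm{OT}_\epsilon(\mu,\nu)=\min_{\gamma}\big\{\mathbb E_\gamma|x-y|^2+\epsilon D_{\rm KL}(\gamma\|\mu\otimes\nu)\big\},
$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$, and let

$$
S_\epsilon(\mu,\nu)=\mathrm{OT}_\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\epsilon(\nu,\nu).
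$$

The minimizer for $\nu=\mu$ is the *self-transport plan* of $\mu$. Dilating space by $\sqrt{2/\epsilon}$ replaces $\epsilon$ by $2$ and multiplies all the distances considered here by $\sqrt{2/\epsilon}$. *We take $\epsilon=2$ in all proofs, and in all formulas where $\epsilon$ does not appear.*

**Two metrics on Gaussians.** Let $\mathcal N(m_t,K_t)$ be a smooth path of non-degenerate Gaussians on $\mathbb R^n$, and write $\dot K$ in an eigenbasis of $K$, with eigenvalues $k_i$. Consider the tensors

$$
|\dot m|^2+\sum_{i,j}\frac{\dot K_{ij}^2}{2(s_i+s_j)}. \tag{2}
$$

The choice $s_i=(k_i^2+\frac14)^{1/2}$ gives the Bures–Sinkhorn tensor [2, Thm. 3.1], whose length distance is $d_{\rm BS}$. The choice $s_i=k_i+\frac12$ gives the $2$-Wasserstein tensor [16] at $K+\frac12I$, which corresponds to $R=R_2$.

On $H$, the bracket in (1) is of trace class, and $R$ is continuous in the covariances for the trace norm. This follows because the square root is Lipschitz in trace norm on operators bounded below by a positive constant [7].

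**Fock space.** Let $\mathcal F$ be the Bargmann–Fock space [1] of real power series $f=\sum_\kappa f_\kappa z^\kappa$ in $N$ variables, with $\|f\|^2=\sum_\kappa\kappa!f_\kappa^2$. The functions $e_x(z)=e^{x\cdot z}$ satisfy $\langle f,e_x\rangle=f(x)$, and multiplication by $z_i$ is adjoint to $\partial_i$. Joining two sets of variables corresponds to a tensor product. For a compactly supported signed measure $\sigma$, put $L\sigma=\int e_x\,d\sigma(x)$, so that $\langle f,L\sigma\rangle=\int f\,d\sigma$.

The self-transport plan of a compactly supported $\mu$ has the form $\gamma=e^{x\cdot y}\,\alpha\otimes\alpha$ for a unique positive measure $\alpha$. With $B=L\alpha$, we have $\mu=B\alpha$ and $\|B\|=1$.

**Geodesic Sinkhorn distance.** A path of probability measures on a compact set $X\subset\mathbb R^N$ is *admissible* if $t\mapsto B_t$ is of Sobolev class $H^1$ with values in $\mathcal F$. With $V=\dot B$, its squared speed is $g=\|V\|^2+2D(\alpha,V)$, where

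$$
D(\alpha,V)=\sup_{\varphi\in C(X)}\Big\{2\int\varphi V\,d\alpha-\frac12\iint(\varphi(x)-\varphi(y))^2e^{x\cdot y}\,d\alpha\,d\alpha\Big\}. \tag{3}
$$

Equivalently, $D=\langle V/B,(I-\mathcal K)^{-1}V/B\rangle_{L^2(\mu)}$, where $\mathcal K$ is the Markov operator of $\gamma$. This is the tensor of [9], see also [10, Eq. (2.10)], whose variable is $\beta=e^{-|x|^2/2}B$.

The squared distance $d_X^2$ is the infimum of the *action* $\int_0^1g_t\,dt$ over admissible paths with given endpoints. The function $d_X$ is a distance, and it metrizes weak convergence [9], [10, Thm. 2.10].

We record three consequences of the definition.

First, $g$ is additive for products of paths. Indeed, $\|V\|^2$ and the centered function $V/B$ are additive, and $\mathcal K$ is a tensor product.

Second, $\alpha$ need not be normalized. Any nonzero positive $\alpha$ represents the probability measure $B\alpha/\|B\|^2$, and then

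$$
g=\frac{\|V^\perp\|^2+2D(\alpha,V^\perp)}{\|B\|^2},\qquad V^\perp=V-\frac{\langle V,B\rangle}{\|B\|^2}B .
$$

Third, if $\int f\,d\alpha=0$ and $c>0$, then centering $\varphi$ and completing the square gives

$$
2\int\varphi f\,d\alpha-\frac c2\iint(\varphi(x)-\varphi(y))^2d\alpha\,d\alpha\le\frac1c\max_{\operatorname{supp}\alpha}f^2. \tag{4}
$$

Hence, if $e^{x\cdot y}\ge c$ for $x,y\in\operatorname{supp}\alpha$,

$$
g\le\frac1{\|B\|^2}\Big(\|V\|^2+\frac2c\max_{\operatorname{supp}\alpha}|V^\perp|^2\Big). \tag{5}
$$

**Unbounded supports.** For finitely supported measures on $E$, define $d_E=\inf_Xd_X$, where $X$ ranges over the compact subsets of finite-dimensional subspaces of $E$ that contain both supports. The next lemma lets us extend $d_E$ by continuity.

**Lemma 1.** *Let $X_t(a)\in\mathbb R^N$ be smooth in $t$, where $a$ ranges over a finite probability space, and let $u=\dot X$. The laws of $X_t$ form an admissible path. If $\gamma$ denotes the self-transport plan on pairs $(a,b)$, then for every function $\chi$,*

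$$
g\le\mathbb E_\gamma[u(a)\cdot u(b)]+\mathbb E_\gamma\big[(F-\chi(a)-\chi(b))^2\big], \tag{6}
$$

*where $F=\frac12(u(a)-u(b))\cdot(X(a)-X(b))$.*

*Proof.* Write $\gamma(a,b)=w(a)w(b)e^{-|X(a)-X(b)|^2/2}$. The weights are smooth in $t$ by the implicit function theorem, since the marginal equations linearize to $I+\mathcal K$ with $\mathcal K\succeq0$. Put

$$
Q(a,b)=\dot w(a)/w(a)-u(a)\cdot(X(a)-X(b)),
$$

and let $Q^+$ and $Q^-$ be its symmetric and antisymmetric parts. Differentiating the marginal equations gives $\mathbb E_\gamma[Q^+\mid a]=0$.

We have $\langle B_s,B_t\rangle=\sum_{a,b}w_s(a)w_t(b)e^{-|X_s(a)-X_t(b)|^2/2}$. Applying $\partial_s\partial_t$ at $s=t$ gives

$$
\|V\|^2=\mathbb E_\gamma\big[u(a)\cdot u(b)+(Q^+)^2-(Q^-)^2\big].
$$

Moreover,

$$
2\int\varphi V\,d\alpha=2\,\mathbb E_\gamma[\varphi(a)Q(b,a)]=-\mathbb E_\gamma[(\varphi(a)-\varphi(b))Q^-],
$$

so $2D\le\mathbb E_\gamma[(Q^-)^2]$. Finally, $-Q^+$ differs from $F$ by a function of the form $\chi(a)+\chi(b)$, and is orthogonal to all such functions. This proves (6). ∎

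Apply (6) with $\chi=0$ to a linear interpolation. By Hölder's inequality,

$$
d_E(\mu,\nu)\le(1+2C)\,W_4(\mu,\nu) \tag{7}
$$

whenever both fourth moments are at most $C^4$. Therefore $d_E$ has a unique $W_4$-continuous extension to $\mathcal P_4(E)$. This extension is the distance that we study.

It is translation invariant, and (6) gives $d_E(\delta_x,\delta_y)\le|x-y|$. For compactly supported measures on $\mathbb R^n$ it still equals $\inf_Xd_X$, because each $d_X$ is weakly continuous. As (7) does not depend on the dimension, we have

$$
d_H(\mu,\nu)=\inf_{N\ge n}d_{\mathbb R^N}(\mu,\nu),\qquad\mu,\nu\in\mathcal P_4(\mathbb R^n). \tag{8}
$$

For measures on Euclidean spaces, the additivity of $g$ gives

$$
d_H(\mu\otimes\mu',\nu\otimes\nu')^2\le d_H(\mu,\nu)^2+d_H(\mu',\nu')^2. \tag{9}
$$

As expected, Gaussian paths are competitors for the extended distance.

**Proposition 1.** *For non-degenerate Gaussians on $\mathbb R^n$, we have $d_{\mathbb R^n}\le d_{\rm BS}$.*

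The proof is a computation based on (6), and is given in Appendix A.

## 3 Lower Bounds from a Hamilton–Jacobi Inequality

We call a smooth function $\psi$ on $[0,1]\times\mathbb R^n$ a *subsolution* if $|\psi_t(x)|\le C(1+|x|^2)$ for some $C$, and

$$
\partial_t\psi+\frac14\Gamma_\epsilon(\psi)\le0,\qquad\Gamma_\epsilon(\psi)=\sum_{\kappa\in\mathbb N^n\setminus\{0\}}\Big(\frac\epsilon2\Big)^{|\kappa|-1}\frac{(\partial_x^\kappa\psi)^2}{\kappa!}. \tag{10}
$$

For $\epsilon=0$ only $|\nabla\psi|^2$ remains, and (10) is the constraint in the dual formulation of $W_2^2$. We write $\Gamma=\Gamma_2$.

**Proposition 2.**

**a.** *For every subsolution $\psi$ and all $\mu_0,\mu_1\in\mathcal P_4(\mathbb R^n)$,*

$$
\int\psi_1\,d\mu_1-\int\psi_0\,d\mu_0\le d_H(\mu_0,\mu_1)^2.
$$

**b.** *For all $\mu_0,\mu_1\in\mathcal P_4(E)$, we have $R_\epsilon(\mu_0,\mu_1)\le d_E(\mu_0,\mu_1)$.*

Part b is an analogue of Gelbrich's inequality [4].

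*Proof.* **Part a.** By continuity, it suffices to bound the left-hand side by the action of an admissible path in a compact subset of $\mathbb R^N$. We regard $\psi$ as a function on $\mathbb R^N$.

First let $f$ be a polynomial, and put $Y_t=L(f\alpha_t)$. Then

$$
\int f\,d(\mu_t-\mu_s)=\langle fB_t+Y_s,\,B_t-B_s\rangle .
$$

Both $fB_t=\int fe_x\,d\alpha_t(x)$ and $Y_t$ are norm continuous in $t$. So $\int f\,d\mu_t$ is absolutely continuous, with derivative $\langle fB+Y,V\rangle$.

Choosing $\varphi=f$ in (3), and using $\|V-(fB-Y)\|^2\ge0$, we get

$$
\begin{aligned}
g&\ge\|V\|^2+4\langle V,Y\rangle-2\langle fB,Y\rangle+2\|Y\|^2\\
&\ge2\langle fB+Y,V\rangle-\big(\|fB\|^2-\|Y\|^2\big).
\end{aligned}
$$

By the Leibniz rule,

$$
\langle fe_x,fe_y\rangle=[f(\partial)(fe_x)](y)=e^{x\cdot y}\sum_\kappa\frac{\partial^\kappa f(x)\,\partial^\kappa f(y)}{\kappa!}.
$$

Integrate against $\alpha\otimes\alpha$. The term $\kappa=0$ gives $\|Y\|^2$. Since both marginals of $\gamma$ equal $\mu$,

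$$
\|fB\|^2-\|Y\|^2=\sum_{\kappa\ne0}\frac{\mathbb E_\gamma[\partial^\kappa f(x)\,\partial^\kappa f(y)]}{\kappa!}\le\int\Gamma(f)\,d\mu .
$$

Applying these inequalities to $f/2$ yields

$$
\int f\,d(\mu_t-\mu_s)\le\int_s^t\Big(g_\tau+\frac14\int\Gamma(f)\,d\mu_\tau\Big)d\tau. \tag{11}
$$

Now let $f=\psi_s$. By (10), $\Gamma(f)$ is locally bounded, so $f$ is the sum of its Taylor series and belongs to $\mathcal F$. Note that $\|h(x+\cdot)\|^2=h(x)^2+\Gamma(h)(x)$. If $h$ is a homogeneous polynomial of degree $k$, then $\|x\cdot\nabla h\|\le|x|\sqrt k\,\|h\|$, and hence $\|h(x+\cdot)\|\le e^{|x|\sqrt k}\|h\|$.

It follows that, for $r<1$, the Taylor polynomials of $f(r\,\cdot)$ converge in the norms $h\mapsto\|h(x+\cdot)\|$, uniformly for bounded $x$. Thus (11) holds for $f(r\,\cdot)$. We also have

$$
\Gamma(f(r\,\cdot))(x)\le\Gamma(f)(rx)\le-4\,\partial_s\psi_s(rx).
$$

Letting $r\to1$, we obtain

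$$
\int\psi_s\,d(\mu_t-\mu_s)\le\int_s^t\Big(g_\tau-\int\partial_s\psi_s\,d\mu_\tau\Big)d\tau .
$$

Consequently $\int\psi_t\,d\mu_t-\int\psi_s\,d\mu_s\le\int_s^tg_\tau\,d\tau+o(t-s)$, uniformly in $s$. Summing over finer and finer partitions proves the claim.

**Part b.** By continuity, we may assume that the measures live on $\mathbb R^n$. The $2$-Wasserstein geodesic from $\mathcal N(m_0,G_0)$ to $\mathcal N(m_1,G_1)$ has velocity $\frac12\nabla\chi_t$, where $\chi_t$ is a quadratic polynomial satisfying $\partial_t\chi+\frac14|\nabla\chi|^2=0$ and

$$
R^2=\int\chi_1\,d\mathcal N(m_1,G_1)-\int\chi_0\,d\mathcal N(m_0,G_0).
$$

Put $\psi_t=\chi_t*\mathcal N(0,\frac12I)$. Then

$$
|\nabla\chi_t|^2*\mathcal N(0,\tfrac12I)=|\nabla\psi_t|^2+\tfrac12\|\nabla^2\psi_t\|_{\rm HS}^2=\Gamma(\psi_t),
$$

so $\psi$ is a subsolution. Integrals of quadratic polynomials depend only on means and covariances, so $\int\psi_1\,d\mu_1-\int\psi_0\,d\mu_0=R^2$. Part a and $d_H\le d_E$ conclude the proof. ∎

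## 4 Convexity up to an Additive Constant

The following theorem is the source of our sharp upper bounds. Its constant depends neither on the measures nor on the number of components.

**Theorem 1 (Approximate Joint Convexity).**

**a.** *Let $(p_\omega)_{\omega\in\Omega}$ be a finite probability vector, and let $\mu^\omega,\nu^\omega\in\mathcal P_4(H)$. Then*

$$
d_H\Big(\sum_\omega p_\omega\mu^\omega,\sum_\omega p_\omega\nu^\omega\Big)\le\Big(\sum_\omega p_\omega\,d_H(\mu^\omega,\nu^\omega)^2\Big)^{1/2}+\pi\sqrt{\frac\epsilon2}.
$$

**b.** *For all $\mu,\nu\in\mathcal P_4(H)$, we have $d_H(\mu,\nu)\le W_2(\mu,\nu)+\pi\sqrt{\epsilon/2}$.*

*Proof.* **Part a.** By continuity, we may assume that all the measures are finitely supported and all $p_\omega>0$. Fix admissible paths from $\mu^\omega$ to $\nu^\omega$ in a common compact set $X\subset\mathbb R^n$. Denote their normalized data by $\alpha_t^\omega,B_t^\omega,V_t^\omega,g_t^\omega$. Let $c>0$ be the minimum of $e^{x\cdot y}$ on $X\times X$.

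*The labels.* Fix an integer $M$, and choose orthonormal vectors $u_{\omega,i}\perp\mathbb R^n$, for $\omega\in\Omega$ and $1\le i\le M$. For $\rho\ge0$, let $\lambda_{\omega,\rho}$ be the uniform probability measure on the points

$$
r(\rho)\,u_{\omega,i},\quad1\le i\le M,\qquad r(\rho)=\sqrt{\log(1+M\rho^2)}.
$$

Then $L\lambda_{\omega,\rho}=1+v_\omega(\rho)$, where $v_\omega(\rho)\perp1$ and

$$
\langle v_\omega(\rho),v_{\omega'}(\rho')\rangle=\delta_{\omega\omega'}\,k_M(\rho,\rho'),\qquad k_M(\rho,\rho')=\frac{e^{r(\rho)r(\rho')}-1}M .
$$

This inner product is also the value of $v_\omega(\rho)$ at every point of the support of $\lambda_{\omega',\rho'}$. Direct computation gives

$$
\|v_\omega(\rho)\|=\rho,\qquad\|v_\omega'(\rho)\|^2=(1+r^2)\frac{1-e^{-r^2}}{r^2}\le2. \tag{12}
$$

Moreover,

$$
k_M(\rho,\rho')=\big(\rho^2+\tfrac1M\big)^{1/2}\big(\rho'^2+\tfrac1M\big)^{1/2}e^{-(r(\rho)-r(\rho'))^2/2}-\tfrac1M .
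$$

Since $r(\rho)^2=\log M+\log(\rho^2+\frac1M)$, all derivatives of $r$ tend to zero, locally uniformly on $(0,\infty)$. Hence, as $M\to\infty$,

$$
k_M(\rho,\rho')\to\rho\rho'\quad\text{in }C^2_{\rm loc}\big((0,\infty)^2\big). \tag{13}
$$

The first two stages of our path have the form

$$
\hat\alpha_t=\sum_\omega\sqrt{p_\omega}\int w_t(x,\omega)\;\delta_x\otimes\lambda_{\omega,\rho_t(x,\omega)}\;d\alpha_0^\omega(x). \tag{14}
$$

Here $w_t>0$ and $\rho_t$ are smooth in $t$ and independent of $M$, and $\rho_t>0$ for $t>0$. Labels have nonnegative inner products, so (5) applies with the constant $c$.

Every quantity in (5) is computed from finite sums involving $k_M$, $\partial_\rho k_M$ and $\partial_\rho\partial_{\rho'}k_M$. Also, $\|\hat B_t\|\ge\hat B_t(0)$, which is the mass of $\hat\alpha_t$. By (12), the bound (5) is therefore uniformly bounded in $M$ and $t$.

By (13) and dominated convergence, we may bound the upper limit of the action as $M\to\infty$ by evaluating (5) with $k_M$ replaced by $\rho\rho'$. In this limit, $v_\omega(\rho)=\rho\,\hat e_\omega$ with orthonormal $\hat e_\omega\perp1$. The value of a vector at the point $(x,\omega,\rho)$ is then its inner product with $e_x\otimes(1+\rho\,\hat e_\omega)$.

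*Stage 1: attaching the labels.* Let $\alpha$ and $B$ belong to the mixture $\mu=\sum_\omega p_\omega\mu^\omega$, and put

$$
b(x,\omega)=\frac{\sqrt{p_\omega}\,B_0^\omega(x)}{B(x)}.
$$

Then $\sum_\omega\sqrt{p_\omega}\,b(\cdot,\omega)\alpha_0^\omega=\mu/B=\alpha$. Fix $\delta\in(0,1)$, and in (14) take

$$
w_t=b\cos t,\qquad\rho_t=\frac{\tan t}b,\qquad0\le t\le\operatorname{arccot}\delta .
$$

This path starts at $\mu$. In the limit,

$$
\hat B_t=\cos t\;B\otimes1+\sin t\sum_\omega\sqrt{p_\omega}\,B_0^\omega\otimes\hat e_\omega ,
$$

which is a great circle traversed at unit speed. Its derivative at the point $(x,\omega,\rho_t(x,\omega))$ of the support equals

$$
-\sin t\;B(x)+\cos t\;\frac{\tan t}{b(x,\omega)}\sqrt{p_\omega}\,B_0^\omega(x)=0 .
$$

So the second term in (5) vanishes, and the distance covered is at most $\frac\pi2+o(1)$ as $M\to\infty$. Up to a scalar factor, the endpoint is (14) with $w=\delta b$ and $\rho=1/(\delta b)$.

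*Stage 2: making the labels independent of $x$.* Let $b_t=(1-t)b+t$ for $0\le t\le1$, and take $w_t=\delta b_t$ and $\rho_t=1/(\delta b_t)$. In the limit,

$$
\hat B_t=\delta\sum_\omega\sqrt{p_\omega}\,L(b_t\alpha_0^\omega)\otimes1+\sum_\omega\sqrt{p_\omega}\,B_0^\omega\otimes\hat e_\omega .
$$

Here $\|\hat B_t\|\ge1$, and $\hat V_t$ is $O(\delta)$ both in norm and on the support. Furthermore, $\langle\hat V_t,\hat B_t\rangle=O(\delta^2)$, and $\hat B_t=O(1/\delta)$ on the support. Thus $\hat V_t^\perp=O(\delta)$ on the support. By (5), the distance covered is at most $O(\delta)+o(1)$.

*Stage 3: moving the components.* We take

$$
\hat\alpha_t=\delta\sum_\omega\sqrt{p_\omega}\;\alpha_t^\omega\otimes\lambda_{\omega,1/\delta},\qquad0\le t\le1,
$$

and compute at finite $M$. The vectors $\hat e_\omega=\delta\,v_\omega(1/\delta)$ are orthonormal, and $\hat B=\sum_\omega\sqrt{p_\omega}\,B^\omega\otimes(\delta+\hat e_\omega)$. In particular, the path is admissible. With $\bar B=\sum_\omega\sqrt{p_\omega}B^\omega$ and $\bar V=\sum_\omega\sqrt{p_\omega}V^\omega$, we have

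$$
\|\hat B\|\ge1,\qquad\|\hat V\|^2=\sum_\omega p_\omega\|V^\omega\|^2+\delta^2\|\bar V\|^2,\qquad\langle\hat V,\hat B\rangle=\delta^2\langle\bar V,\bar B\rangle .
$$

Index the points of the support by $(x,\omega,i)$. On the support,

$$
\hat V^\perp=\delta^{-1}\sqrt{p_\omega}\,V^\omega(x)+f,\qquad|f|\le C\delta\|\bar V\|,
$$

with $C$ independent of $M$ and $\delta$. Since $\int V^\omega d\alpha^\omega=0$, we also have $\int f\,d\hat\alpha=0$.

The kernel in (3) is now

$$
e^{x\cdot y}\big(1+M\delta^{-2}\,\mathbf 1_{(\omega,i)=(\omega',i')}\big).
$$

Group its second summand with the first summand of $\hat V^\perp$. Together they contribute

$$
\sum_{\omega,i}\frac{p_\omega}M\Big\{2\int\varphi_{\omega,i}V^\omega d\alpha^\omega-\frac12\iint(\varphi_{\omega,i}(x)-\varphi_{\omega,i}(y))^2e^{x\cdot y}d\alpha^\omega d\alpha^\omega\Big\},
$$

where $\varphi_{\omega,i}=\varphi(\cdot,\omega,i)$. This is at most $\sum_\omega p_\omega D(\alpha^\omega,V^\omega)$. By (4), the remaining terms contribute at most $c^{-1}\max f^2$. As $\|\bar V\|^2\le|\Omega|\sum_\omega p_\omega g^\omega$, we conclude that

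$$
\hat g_t\le(1+O(\delta^2))\sum_\omega p_\omega\,g_t^\omega .
$$

*Conclusion.* Stages 1 and 2 for the measures $\nu^\omega$, run backwards, join the end of Stage 3 to $\sum_\omega p_\omega\nu^\omega$. Add the five distances, and let first $M\to\infty$ and then $\delta\to0$. The distance between the mixtures is at most $\pi+\big(\sum_\omega p_\omega\int_0^1g_t^\omega dt\big)^{1/2}$. Taking the infimum over the paths proves the claim.

**Part b.** For finitely supported measures, apply Part a to the pairs of Dirac masses in an optimal coupling. The general case follows by continuity. ∎

## 5 Geodesic Sinkhorn Distance between Gaussians

We now show that the lower bound $R_\epsilon$ is attained to leading order. The idea is to write a Gaussian as a mixture of narrow Gaussians, move the components for a short time, and then decompose again.

**Theorem 2 (Closed Form at Large Scales).** *Let $\mu_i=\mathcal N(m_i,K_i)$, $i=0,1$, be Gaussian measures on $E$, and let $R_\epsilon=R_\epsilon(\mu_0,\mu_1)$.*

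**a.** *We have $R_\epsilon\le d_E(\mu_0,\mu_1)\le2^{1/4}R_\epsilon$. For non-degenerate Gaussians on $\mathbb R^n$, also $d_{\rm BS}\le2^{1/4}R_\epsilon$.*

**b.** *If $E=H$, then*

$$
R_\epsilon\le d_H(\mu_0,\mu_1)\le R_\epsilon+27\,\epsilon^{1/4}R_\epsilon^{1/2}.
$$

*Proof.* The lower bounds are Proposition 2b. For the upper bounds, we may assume by continuity that both measures are non-degenerate Gaussians on some $\mathbb R^n\subset E$.

Let $T\succ0$ be the symmetric matrix with $TG_0T=G_1$. Then

$$
R^2=|m_1-m_0|^2+\mathrm{Tr}\big[(T-I)G_0(T-I)\big].
$$

Put $m_t=(1-t)m_0+tm_1$, $T_t=(1-t)I+tT$ and $P_t=\frac12T_t^{-2}$. Since $G_0,G_1\succ\frac12I$, we have $G_0\succ P_0$ and $G_0\succ P_1$. The matrices $P_t$ commute, so scalar convexity gives

$$
P_t\preceq(1-t)P_0+tP_1\prec G_0. \tag{15}
$$

**Part a.** By (15), $K_t=T_t(G_0-P_t)T_t$ is positive definite, and $K_t+\frac12I=T_tG_0T_t$ is the $2$-Wasserstein geodesic from $G_0$ to $G_1$. Since $k+\frac12\le\sqrt2\,(k^2+\frac14)^{1/2}$, comparing the two tensors (2) along this path gives $d_{\rm BS}\le2^{1/4}R$. Now apply Proposition 1.

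**Part b.** Fix an integer $J\ge1$.

*Inflating the endpoints.* Let $Z=|P_1-P_0|/J$, and put

$$
G_0'=G_0+Z,\qquad\mu_t'=\mathcal N\big(m_t,\;T_t(G_0'-P_t)T_t\big).
$$

At a point $G$ of the segment from $G_0$ to $G_0'$, the squared $2$-Wasserstein speed is at most $\frac14\mathrm{Tr}[ZG^{-1}Z]$, and $G\succeq\frac12(P_0+P_1)$. Hence

$$
\begin{aligned}
J^2R(\mu_0,\mu_0')^2&\le\tfrac12\mathrm{Tr}\big[(P_1-P_0)^2(P_0+P_1)^{-1}\big]\le\mathrm{Tr}\big[(P_1^{1/2}-P_0^{1/2})^2\big]\\
&=\mathrm{Tr}\big[(T-I)P_1(T-I)\big]\le R^2 .
\end{aligned}
$$

At the other endpoint, the increment is $TZT=|T^2-I|/(2J)$. The same computation, with $G_1$ and $T^{-1}$ in place of $G_0$ and $T$, gives $R(\mu_1,\mu_1')\le R/J$. By Part a and the triangle inequality,

$$
d_H(\mu_i,\mu_i')\le\frac{2^{1/4}R}J,\qquad R':=R(\mu_0',\mu_1')\le\Big(1+\frac2J\Big)R. \tag{16}
$$

Note that $R'^2=|m_1-m_0|^2+\mathrm{Tr}[(T-I)G_0'(T-I)]$.

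*One step.* Let $s<t\le s+1/J$. In an eigenbasis of $T$, let $P$ be the entrywise maximum of the diagonal matrices $P_s$ and $P_t$. By (15),

$$
P\preceq(1-s)P_0+sP_1+Z\preceq G_0'.
$$

We may therefore take $\xi\sim\mathcal N(0,G_0'-P)$, and write

$$
\mu_\tau'=\mathbb E\,\mathcal N(m_\tau+T_\tau\xi,\;C_\tau),\qquad C_\tau=T_\tau^2(P-P_\tau),\qquad\tau\in\{s,t\}. \tag{17}
$$

Let $q_i\ge1$ be the ratio of the larger to the smaller of $(T_s)_{ii}$ and $(T_t)_{ii}$. In coordinate $i$, one of the diagonal matrices $C_s,C_t$ has the entry $0$, and the other has the entry $(q_i^2-1)/2$. Put

$$
\ell(v)=\int_0^v\frac{dk}{2(k^2+\frac14)^{1/4}} .
$$

By Proposition 1 for diagonal paths, and by continuity, the squared distance between corresponding components in (17) is at most

$$
(t-s)^2\,|m_1-m_0+(T-I)\xi|^2+\sum_i\ell\Big(\frac{q_i^2-1}2\Big)^2. \tag{18}
$$

The integrand of $\ell$ is at most $2^{-1/2}$, and also at most $2^{1/4}/(2\sqrt{k+1/2})$. Therefore

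$$
\ell\Big(\frac{q_i^2-1}2\Big)\le\theta\,\frac{q_i-1}{\sqrt2},\qquad\theta=\min\Big\{2^{1/4},\;\frac{1+\max_iq_i}2\Big\}.
$$

On the other hand,

$$
\frac12\sum_i(q_i-1)^2=(t-s)^2\,\mathrm{Tr}[(T-I)P(T-I)].
$$

So the expectation of (18) is at most $\theta^2(t-s)^2R'^2$. Approximate $\xi$ in $L^4$ by finitely valued variables, and apply Theorem 1a. We obtain

$$
d_H(\mu_s',\mu_t')\le\theta\,(t-s)\,R'+\pi. \tag{19}
$$

*Summing the steps.* Partition $[0,\frac12]$ at the points $t_j=j^2/(2J^2)$, $0\le j\le J$, and partition $[\frac12,1]$ symmetrically. There are $2J$ steps, each of length at most $1/J$.

We always have $q_i\le\max\{t/s,(1-s)/(1-t)\}$. For the step $[t_j,t_{j+1}]$ with $1\le j<J$, this gives

$$
(\theta-1)(t_{j+1}-t_j)\le\frac{(t_{j+1}-t_j)^2}{2t_j}=\frac{(2j+1)^2}{4j^2J^2}\le\frac9{4J^2}.
$$

The bound $9/(4J^2)$ also holds for $j=0$, since $\theta\le2^{1/4}$, and on the second half by symmetry. Combining (16) and (19),

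$$
d_H(\mu_0,\mu_1)\le\frac{2^{5/4}R}J+\Big(1+\frac9{2J}\Big)\Big(1+\frac2J\Big)R+2\pi J\le R+\frac{18R}J+2\pi J .
$$

For $R\ge1$, the choice $J=\lceil\sqrt R\,\rceil$ gives $d_H\le R+31\sqrt R$. For $R<1$, the same bound follows from Part a. Rescaling turns the constant into $31(\epsilon/2)^{1/4}\le27\epsilon^{1/4}$. ∎

Theorem 2 also determines how much can be lost in finite dimensions by using only Gaussian paths.

**Corollary 1 (Distortion of the Gaussian Family).** *For every $\epsilon>0$,*

$$
\sup_{n}\ \sup_{\mu_0\ne\mu_1}\frac{d_{\rm BS}(\mu_0,\mu_1)}{d_{\mathbb R^n}(\mu_0,\mu_1)}=2^{1/4},
$$

*where $\mu_0,\mu_1$ range over the non-degenerate Gaussians on $\mathbb R^n$. In particular, for large $n$ the Gaussians are not geodesically convex.*

*Proof.* Theorem 2a bounds the ratio by $2^{1/4}$.

For the converse, fix $\delta>0$, and consider the centered Gaussians on $\mathbb R^l$ with $K_0=\frac12I_l$ and $K_1=(\frac12+\delta)I_l$. Then $R=\sqrt l\,(\sqrt{1+\delta}-1)$. For large $l$, Theorem 2b gives $d_H<(1+\delta)R$. By (8), $d_{\mathbb R^n}<(1+\delta)R$ for all large $n$. By (7), this remains true for the non-degenerate covariances $K_i\oplus\eta I_{n-l}$, if $\eta\in(0,\frac12)$ is small enough.

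Along any smooth path of covariances, the ordered eigenvalues are Lipschitz. For almost every time, their derivatives are the diagonal entries of $\dot K$ in a suitable eigenbasis. Dropping the off-diagonal terms in (2), we get

$$
d_{\rm BS}\ge\sqrt l\,\big(\ell(\tfrac12+\delta)-\ell(\tfrac12)\big).
$$

Since $\ell'(\frac12)=2^{1/4}/2$, the resulting lower bound on the ratio tends to $2^{1/4}$ as $\delta\to0$. ∎

## 6 Tensor Powers of General Measures

Theorem 2b implies that $d_H(\mu_0^{\otimes k},\mu_1^{\otimes k})^2/k\to R_\epsilon^2$ for Gaussians. We now identify this limit for general measures.

**Theorem 3 (Hamilton–Jacobi Duality).** *For all $\mu,\nu\in\mathcal P_4(\mathbb R^n)$,*

$$
\lim_{k\to\infty}\frac1k\,d_H(\mu^{\otimes k},\nu^{\otimes k})^2=\sup_\psi\Big\{\int\psi_1\,d\nu-\int\psi_0\,d\mu\Big\},
$$

*where $\psi$ ranges over the subsolutions of (10) on $[0,1]\times\mathbb R^n$. For Gaussians, both sides equal $R_\epsilon(\mu,\nu)^2$.*

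*Proof.* The limit exists by (9) and subadditivity; call it $d_\infty(\mu,\nu)^2$. If $\psi$ is a subsolution on $\mathbb R^n$, then $\sum_{j=1}^k\psi_t(x_j)$ is a subsolution on $\mathbb R^{nk}$. By Proposition 2a, the supremum is at most $d_\infty^2$.

For the reverse inequality, write $d=d_{\mathbb R^n}$. The function $d_\infty$ satisfies the triangle inequality, and $d_\infty\le W_2$ by Theorem 1b. A tensor power of a finite mixture is a mixture of products. Hence Theorem 1a and (9) give

$$
d_\infty\Big(\sum_\omega p_\omega\mu^\omega,\sum_\omega p_\omega\nu^\omega\Big)^2\le\sum_\omega p_\omega\,d(\mu^\omega,\nu^\omega)^2, \tag{20}
$$

as the additive constant disappears in the limit.

*Step 1: a dual function.* Let $\mu',\nu'$ be finitely supported probability measures. Equip the finitely supported signed measures on $[0,1]\times\mathbb R^n$ with the norm $\|\sigma\|_*=\int(1+|x|^2)\,d|\sigma|$.

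A *move* is a measure $w(\delta_t\otimes\zeta'-\delta_s\otimes\zeta)$, where $w>0$, $s<t$, and $\zeta,\zeta'$ are finitely supported probability measures. Its *cost* is $w\,d(\zeta,\zeta')^2/(t-s)$. For $\Lambda>0$, define

$$
\Phi_\Lambda(\sigma)=\inf\Big\{\sum_i\operatorname{cost}(\sigma_i)+\Lambda\Big\|\sum_i\sigma_i-\sigma\Big\|_*\Big\},
$$

where the infimum is over finite families of moves. This functional is sublinear. With $\sigma_0=\delta_1\otimes\nu'-\delta_0\otimes\mu'$, we claim that

$$
\liminf_{\Lambda\to\infty}\Phi_\Lambda(\sigma_0)\ge d_\infty(\mu',\nu')^2. \tag{21}
$$

Take a nearly optimal family, and decompose $\sum_i\sigma_i-\sigma_0$ into positive and negative parts. They have the same mass $a$, and their norms are $O(1/\Lambda)$ because $\Phi_\Lambda(\sigma_0)\le d(\mu',\nu')^2$.

Add stationary moves, of zero cost, which carry each atom of the positive part to time $1$ and supply each atom of the negative part from time $0$. The moves now sum to

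$$
(1+a)(\delta_1\otimes\nu''-\delta_0\otimes\mu''),
$$

where $\mu''\to\mu'$ and $\nu''\to\nu'$ in $W_2$ as $\Lambda\to\infty$.

Let $0=t_0<\dots<t_J=1$ include all the times that occur. Subdivide each move at these times, using a nearly optimal path and finitely supported approximations of its intermediate points. This increases the cost by an arbitrarily small amount.

At each intermediate time $t_j$, the arriving and departing measures agree; call them $(1+a)\zeta_j$. Put $\zeta_0=\mu''$ and $\zeta_J=\nu''$. By the triangle and Cauchy–Schwarz inequalities,

$$
d_\infty(\mu'',\nu'')^2\le\sum_j\frac{d_\infty(\zeta_j,\zeta_{j+1})^2}{t_{j+1}-t_j},
$$

and by (20) the right-hand side is at most the total cost. Since $d_\infty\le W_2$, this proves (21).

By the Hahn–Banach theorem, there is a linear functional below $\Phi_\Lambda$ which agrees with it at $\sigma_0$. It is represented by a function $\psi$ with $|\psi_t(x)|\le\Lambda(1+|x|^2)$. This function satisfies $\int\psi_1\,d\nu'-\int\psi_0\,d\mu'=\Phi_\Lambda(\sigma_0)$ and

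$$
\int\psi_t\,d\zeta'-\int\psi_s\,d\zeta\le\frac{d(\zeta,\zeta')^2}{t-s} \tag{22}
$$

for all $s<t$ and all finitely supported $\zeta,\zeta'$.

*Step 2: regularization.* For Dirac masses, (22) gives

$$
\psi_t(y)-\psi_s(x)\le\frac{|x-y|^2}{t-s}. \tag{23}
$$

In particular, $\psi$ is nonincreasing in time. For $t>0$, replace $\psi_t$ by its left limit. This preserves (22) and does not decrease $\psi_1$. By (23), the new function is upper semicontinuous for $t>0$, and hence measurable.

Fix $0<h<\eta<\frac12$, and choose $\mu',\nu'$ within $W_2$-distance $h$ of $\mu,\nu$. Let $\bar\psi$ be a space-time mollification of $\psi$ at scale $h$, restricted to times in $[\eta,1-\eta]$. By translation invariance, $\bar\psi$ satisfies (22). Integrating (23) against optimal couplings gives

$$
\int\bar\psi_{1-\eta}\,d\nu-\int\bar\psi_\eta\,d\mu\ge\Phi_\Lambda(\sigma_0)-\frac{8h^2}{\eta-h}. \tag{24}
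$$

*Step 3: the differential inequality.* We show that $\bar\psi$ satisfies (10). By translation, it suffices to consider $x=0$. Fix an interior time $t$ and an integer $l$, and put

$$
c_\kappa=\tfrac12\partial^\kappa\bar\psi_t(0),\qquad V=\sum_{1\le|\kappa|\le l}\frac{c_\kappa}{\kappa!}z^\kappa .
$$

Let $\alpha^r$ be the uniform probability measure on $\{0,r,\dots,lr\}^n$. Let $\sigma^r$ be the signed measure on this grid obtained from the functional $f\mapsto\sum_\kappa c_\kappa\partial^\kappa f(0)/\kappa!$ by replacing derivatives with forward difference quotients.

For small $s\ge0$, the measure $\alpha^r+s\sigma^r$ is positive, and so represents a probability measure $\zeta_s$. Apply (22) at the times $t$ and $t+s$, divide by $s$, and let $s\to0$. We get

$$
\int\partial_t\bar\psi_t\,d\zeta_0+\frac d{ds}\Big|_{s=0}\int\bar\psi_t\,d\zeta_s\le\bar g^r,
$$

where $\bar g^r$ is the right-hand side of (5) at $s=0$.

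As $r\to0$, we have $L\alpha^r\to1$ and $L\sigma^r\to V$ in $\mathcal F$, and hence locally uniformly with all derivatives. Since $\langle V,1\rangle=V(0)=0$, the second term in (5) tends to zero, and $\bar g^r\to\|V\|^2=\sum_\kappa c_\kappa^2/\kappa!$.

Next, differentiate the formula $\zeta=(L\alpha)\alpha/\|L\alpha\|^2$ in $s$. For the same reason, only the term $\int\bar\psi_t\,L\alpha^r\,d\sigma^r$ survives as $r\to0$, and it tends to $2\sum_\kappa c_\kappa^2/\kappa!$. Thus

$$
\partial_t\bar\psi_t(0)+\frac14\sum_{1\le|\kappa|\le l}\frac{(\partial^\kappa\bar\psi_t(0))^2}{\kappa!}\le0 .
$$

This extends to the end times by continuity, and letting $l\to\infty$ proves (10).

Finally, $t\mapsto(1-2\eta)\,\bar\psi_{\eta+(1-2\eta)t}$ is a subsolution on $[0,1]$. Combine (21) and (24), and let successively $\Lambda\to\infty$, $h\to0$ and $\eta\to0$. The supremum is then at least $d_\infty(\mu,\nu)^2$. The Gaussian case follows from Theorem 2b, because $R_\epsilon^2$ is additive over products. ∎

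## Appendix A: Proof of Proposition 1

Let $\mathcal N(m_t,K_t)$ be a smooth path of non-degenerate Gaussians, and let $A_t$ be the symmetric solution of $\dot K=AK+KA$. The path is generated by the affine velocity field $u_t(x)=\dot m_t+A_t(x-m_t)$.

Approximate the initial measure in $W_4$ by finitely supported measures, and transport them by the same flow. We use the following stability result [6]: on Euclidean spaces, for a continuous cost and finite optimal values, weak convergence of the marginals implies weak convergence of the entropic plans. The self-transport plans therefore converge weakly at each time, and their fourth moments are uniformly integrable. For quadratic $\chi_t$ with bounded coefficients, the time integral of the right-hand side of (6) thus converges to its value for the Gaussian path. It remains to compute that value.

Center the variables and diagonalize $K$. Write $k_i=\tau_i/(1-\tau_i^2)$ with $\tau_i\in(0,1)$. By [11, Thm. 2], the self-transport plan makes the pairs $(x_i,y_i)$ independent and Gaussian, with variances $k_i$ and correlations $\tau_i$. Hence

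$$
\mathbb E_\gamma[u(x)\cdot u(y)]=|\dot m|^2+\frac12\sum_{i,j}A_{ij}^2(\tau_ik_i+\tau_jk_j).
$$

A suitable quadratic $\chi$ makes $F-\chi(x)-\chi(y)$ equal to the centered version of

$$
-\frac12\sum_{i,j}A_{ij}\Big(x_iy_j+x_jy_i-\frac{\tau_i+\tau_j}{1+\tau_i\tau_j}(x_ix_j+y_iy_j)\Big).
$$

By Wick's formula, its variance is

$$
\sum_{i,j}A_{ij}^2\,k_ik_j\frac{(1-\tau_i^2)(1-\tau_j^2)}{1+\tau_i\tau_j}=\sum_{i,j}A_{ij}^2\frac{\tau_i\tau_j}{1+\tau_i\tau_j}.
$$

With $s_i=(k_i^2+\frac14)^{1/2}=\frac{1+\tau_i^2}{2(1-\tau_i^2)}$, we have

$$
\frac{\tau_ik_i+\tau_jk_j}2+\frac{\tau_i\tau_j}{1+\tau_i\tau_j}=\frac{(\tau_i+\tau_j)^2(1-\tau_i\tau_j)}{2(1-\tau_i^2)(1-\tau_j^2)(1+\tau_i\tau_j)}=\frac{(k_i+k_j)^2}{2(s_i+s_j)}.
$$

Since $\dot K_{ij}=(k_i+k_j)A_{ij}$, the right-hand side of (6) is exactly the Bures–Sinkhorn tensor (2). Thus $d_{\mathbb R^n}^2$ is at most the Bures–Sinkhorn action of the path. Taking the infimum over paths completes the proof. ∎
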